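# Detecting Negative Transfer in Collective Matrix Factorization from a Few Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization (CMF) fits several matrices with one latent factor, and it suffers *negative transfer* when they do not share one. We ask how many observed entries are needed to find out whether they do.

Consider two $n\times p$ matrices of rank $k$ and condition number at most $\kappa$, sampled at random in Gaussian noise. We show that telling equal factor spaces from spaces at normalized squared distance $\delta$ takes order $\sqrt{np}\,k^{1-1/\ell}$ entries. The upper and lower bounds match up to constants for all $\delta$ outside a discrete set. The integer $\ell\ge2$ is given by a moment problem and is roughly $\log(1/\delta)/\log\frac{\kappa+1}{\kappa-1}$. Estimating the factor takes at least order $\sqrt{np}\,k$ entries, so negative transfer can be detected with polynomially fewer entries than are needed to learn what is being transferred. We also treat unequal sampling rates.

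## 1 INTRODUCTION

Collective matrix factorization (CMF) factorizes several matrices with a common low-rank factor [14]. When such a factor exists, the matrices can be completed consistently [2, 5]. When it does not, CMF suffers *negative transfer*, and models with private factors have been designed to limit the damage [7]. Lan, Wang and Huan [9] traced the effect to a bias that no CMF estimator removes, and argued that it is best handled when the model is constructed.

Whoever constructs the model must then know whether the factor is shared. The testing problem in [9] draws a subspace for each of two matrices and requires the test to name a single one. It does not ask whether the two agree. *How many entries does it take to detect negative transfer?*

The obvious method estimates both factors and compares them. Work on collective completion [2, 5] and on estimation and inference for shared subspaces [1, 17] concerns regimes where such estimation is possible. For $n\times p$ matrices of rank $k$, this requires at least order $\sqrt{np}\,k$ entries. We show that the cost of detection is of order $\sqrt{np}\,k^{1-1/\ell}$. The exponent climbs through $1/2,\,2/3,\,3/4,\dots$ as the discrepancy shrinks or the conditioning worsens.

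The closest earlier work is by Khetan and Oh [6]. They estimate Schatten norms of one matrix from fewer entries than completion needs, and combine them into spectral sums. Upper bounds with exponents of our form appear there for incoherent matrices, and related cycle statistics appear in [8, 11]. Our test is a two-matrix version of this idea, analyzed under a fourth-moment condition.

Our main contribution is the matching lower bound for all tests. We know of no earlier matching bound under independent sampling of entries, even for Schatten norms, and we obtain that case as well. The proof uses moment-matched priors [10], which produce similar exponents in support size estimation [13] and are tied to Chebyshev polynomials in [16]. It also uses the second moment method for planted models [3, 12]. The new step is a prior built from small groups of latent coordinates that no forest of entries can distinguish, and that can be exchanged one at a time.

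Section two fixes the model. Section three gives the bound for equal sampling rates, and section four a finer bound for unequal rates. Proofs and remarks are in section five, and section six concludes.

## 2 PRELIMINARIES

**Matrix Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\circ$ for the entrywise product. The column space of $M$ is $\theta(M)$. As in [9], $\rho(\mathcal G,\mathcal G')=\|P_{\mathcal G}-P_{\mathcal G'}\|$, where $P_{\mathcal G}$ is the orthogonal projection onto $\mathcal G$.

**Sets.** Fix $\kappa>1$ and $B\ge4\kappa^4$. Let $\mathbb M$ be the set of $n\times p$ matrices of rank $k$ whose nonzero singular values lie in $[\sqrt{np/k},\,\kappa\sqrt{np/k}]$ and which satisfy $\sum_{ij}M_{ij}^4\le Bnp$. The scaling makes a typical entry of order one. The last condition is our only incoherence assumption.

**Discrepancy.** For $M,M'\in\mathbb M$, let $P,P'$ project onto their column spaces and put
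$$\Delta=\frac{\rho(\theta(M),\theta(M'))^2}{2k}=1-\frac{\operatorname{tr}(PP')}{k}\in[0,1].$$
The loss in [9] is the average distance from one estimated subspace to $\theta(M)$ and $\theta(M')$. Its minimum is $\sqrt{k\Delta/2}$, so $\Delta$ determines the bias caused by negative transfer.

**Sampling Model.** Let $Y=M+Z$ and $Y'=M'+Z'$, where the noise entries are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed. Entries of $Y$ and $Y'$ are observed independently, with probabilities $q$ and $q'$ respectively. The expected numbers of observations are $N=qnp$ and $N'=q'np$. Put
$$\gamma=\frac{N}{k\sqrt{np}},\qquad \gamma'=\frac{N'}{k\sqrt{np}},\qquad\bar\gamma=\max(\gamma,\gamma').$$

**Detection Problem.** Fix $\delta\in(0,1)$. The mini-max risk of detection is
$$\mathfrak R=\inf_{\varphi}\Big[\sup_{\Delta=0}\Pr\{\varphi=1\}+\sup_{\Delta\ge\delta}\Pr\{\varphi=0\}\Big],$$
where $\varphi$ ranges over randomized tests and the suprema are over $M,M'\in\mathbb M$.

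**Spectral Measure.** Let $I=[1,\kappa^2]$, and let $\chi_{x,y}$ be the unit mass at $(x,y)$. For $t\in[0,1]$, let $\mathcal P_t$ be the set of nonnegative measures with mass $1-t$ on $I^2$, mass $t$ on each of the segments $I\times\{0\}$ and $\{0\}\times I$, and no other mass.

Put $K=\frac k{np}MM^T$ and $K'=\frac k{np}M'M'^T$, with eigenprojections $E_x$ and $E'_y$. The measure $\mu=\frac1k\sum_{(x,y)\neq(0,0)}\operatorname{tr}(E_xE'_y)\chi_{x,y}$ satisfies
$$\mu\in\mathcal P_\Delta,\qquad\int x^ay^b\,d\mu=\frac1k\operatorname{tr}(K^aK'^b)\quad\text{for }a+b\ge1.\tag{1}$$

**Moment Thresholds.** An *exponent* is a pair $(a,b)\ne(0,0)$ of nonnegative integers. Throughout, $\Gamma$ is a finite set of exponents that contains $(1,0)$ and $(0,1)$ and contains every exponent coordinatewise below one of its members. Define
$$\delta_\Gamma=\max\Big\{t:\ \text{some }\mu_0\in\mathcal P_0,\ \mu_1\in\mathcal P_t\text{ have }\int x^ay^b\,d\mu_0=\int x^ay^b\,d\mu_1\text{ for all }(a,b)\in\Gamma\Big\}.$$
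The maximum exists by compactness. It is the largest discrepancy that the moments in $\Gamma$ can miss. For $\Gamma_\ell=\{(a,b):1\le a+b\le\ell\}$ we write $\delta_\ell$. This number depends only on $\ell$ and $\kappa$.

**Constants.** Fix an error level $\alpha\in(0,1/2)$. Positive constants $c,C$ may depend on $\kappa,B,\sigma,\delta,\alpha,\Gamma$ and on other objects declared fixed, but never on $n,p,k,q,q'$. All statistical statements assume, for a sufficiently large $C$, that
$$k\ge C,\qquad\min(n,p)\ge Ck.\tag{2}$$

## 3 A PRIMARY BOUND

We begin with equal sampling rates.

**Theorem 1.** *Let $q=q'$, $\ell\ge2$ and $\delta_\ell<\delta<\delta_{\ell-1}$. Then*
$$N\ge C\sqrt{np}\,k^{1-1/\ell}\ \Longrightarrow\ \mathfrak R\le\alpha,\qquad\qquad N\le c\sqrt{np}\,k^{1-1/\ell}\ \Longrightarrow\ \mathfrak R\ge1-\alpha.$$
*The first bound is attained by a polynomial-time test.*

To see the idea, regard the observed entries as edges between rows and columns. Multiplying entries around cycles of length $2\ell$ estimates the moments of degree $\ell$ in (1), with error of order $1/(k\gamma^\ell)$. As $N$ grows, the moments thus become available one degree at a time. The lower bound says that no test succeeds until these moments do.

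The next result locates the thresholds.

**Proposition 2.** *We have $\delta_1=1$ and*
$$\delta_2=\frac{(\kappa^2-1)^2}{\max\{2,\ 1+(\kappa^2-1)^2\}}.$$
*The set $\Gamma^*=\{(1,0),(0,1),(1,1)\}$ also has threshold $\delta_2$. For every $\ell\ge2$,*
$$\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\ell}\le\delta_\ell\le36\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\ell}.\tag{3}$$

The thresholds decrease to zero, so Theorem 1 covers every $\delta$ that is not one of them. If $\frac{\kappa-1}{\kappa+1}<\frac1{72}$, they decrease strictly by (3), so every exponent $1-1/\ell$ occurs. For fixed $\delta<1/2$, the exponent tends to one as $\kappa\to\infty$.

### 3.1 A BOUND FOR ESTIMATION

For comparison, the factor itself cannot be learned at these sample sizes, even when it is shared.

**Proposition 3.** *If $N,N'\le c\sqrt{np}\,k$, then every estimator $\hat\theta$ of a $k$-dimensional subspace satisfies*
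$$\sup_{\Delta=0}\mathbb E\,\rho(\hat\theta,\theta(M))^2\ge2k\big(1-7\sqrt{k/n}\big).$$

The largest possible value of $\rho^2$ is $2k$. So when $k\ll n$ and $k^{1-1/\ell}\ll N/\sqrt{np}\ll k$, we can reliably decide whether the factor is shared, although in the worst case any estimate of it is nearly orthogonal to the truth.

## 4 A FINER BOUND

We now collect the tools for a bound with arbitrary $q$ and $q'$, from which Theorem 1 follows.

**Moment Estimation.** The first tool gives the test.

**Lemma 4.** *Fix $\eta>0$. Suppose $\bar\gamma\le1$ and $k\gamma^a\gamma'^b\ge C$ for all $(a,b)\in\Gamma$. There are statistics $\hat m_{ab}$, computed with a bounded number of matrix products, such that for all $M,M'\in\mathbb M$,*
$$\Pr\Big\{\max_{(a,b)\in\Gamma}\big|\hat m_{ab}-k^{-1}\operatorname{tr}(K^aK'^b)\big|>\eta\Big\}\le\eta.$$

**Designs.** The remaining tools give the lower bound. Let $J$ be the set of rationals in the interior of $I$. A *$\Gamma$-design* is a pair of finite lists $\Lambda_0,\Lambda_1$ with the following properties, for some integers $r\ge1$ and $0\le r'\le r$:

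- $\Lambda_0$ consists of $r$ points of $J^2$.
- $\Lambda_1$ consists of $r-r'$ points of $J^2$, $r'$ points of $J\times\{0\}$ and $r'$ points of $\{0\}\times J$.
- $\sum_{\Lambda_0}x^ay^b=\sum_{\Lambda_1}x^ay^b$ for all $(a,b)\in\Gamma$.

**Lemma 5.** *If $\delta<\delta_\Gamma$, there is a $\Gamma$-design with $r'/r>\delta$.*

**Balanced Groups.** A *group* is a triple $(u,v,v')$ of independent, symmetric, finitely supported random vectors in a common space. Each row receives a label $u_i$, each column of $M$ a label $v_j$, and each column of $M'$ a label $v'_j$, all independent copies of these vectors. The group contributes $k^{-1/2}\langle u_i,v_j\rangle$ to $M_{ij}$ and $k^{-1/2}\langle u_i,v'_j\rangle$ to $M'_{ij}$.

The group is *balanced* if $\langle u,v\rangle$ is independent of $u$ and also independent of $v$, and the same holds with $v'$ in place of $v$. One example is the *plain group*, with $u=\pm1$ and $v,v'=\pm\sqrt\kappa$.

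A fixed design gives two more examples. Let $L$ be a common denominator of its coordinates, choose an integer $w\ge L\kappa^2$, and put $s=2^w$. For a coordinate value $x$, let $z_x\in\mathbb R^s$ list the numbers $L^{-1/2}(\epsilon_1+\dots+\epsilon_{Lx})$ over $\epsilon\in\{\pm1\}^w$, with $z_0=0$.

For $h\in\{0,1\}$, *group $h$* has one independent block of $s$ coordinates for each $(x,y)\in\Lambda_h$. In that block, $u$ is $\sqrt s$ times a uniformly random signed basis vector, and $v,v'$ are uniformly random signed permutations of $z_x,z_y$. Within the block,
$$\mathbb Euu^T=\mathrm{Id},\quad\mathbb Evv^T=x\,\mathrm{Id},\quad\mathbb Ev'v'^T=y\,\mathrm{Id},\qquad|u|^2=s,\quad|v|^2=sx,\quad|v'|^2=sy.\tag{4}$$

Given either $u$ or $v$, the full inner product $\langle u,v\rangle$ is distributed as $\sqrt{s/L}$ times a sum of $L\sum_{\Lambda_h}x$ independent signs. The same holds for $v'$ with $y$ in place of $x$. Hence both groups are balanced. Since $(1,0),(0,1)\in\Gamma$, they give each entry exactly the same law.

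**Priors.** *Prior $h$* is the sum of $m=\lfloor k/(rs)\rfloor$ copies of group $h$ and $k-mrs$ plain groups, all independent. The *plain prior* is the sum of $k$ independent plain groups. In each case, stacking the labels gives $M=k^{-1/2}UV^T$ and $M'=k^{-1/2}UV'^T$.

**Lemma 6.** *Fix $\eta>0$. Under each prior, the following holds with probability at least $1-\eta$. Both matrices lie in $\mathbb M$, and $\|n^{-1}U^TU-\mathrm{Id}\|_{op}\le\eta$. Moreover $\Delta\ge r'/r-\eta$ under prior $1$, and $\Delta=0$ under the other two.*

**Likelihood Ratios.** Now consider data generated by a single balanced group. Let $j$ run over all $2p$ columns of $[Y,Y']$, write $Y_{ij}$ for its entries, and let $q_j$ be the sampling rate of column $j$. Let $g_{ij}$ be the inner product of the labels of $i$ and $j$. With $\varepsilon=k^{-1/2}$ and $\phi$ the noise density, put
$$\bar\phi_j(y)=\mathbb E\,\phi(y-\varepsilon g_{ij}),\qquad\psi_{ij}=\frac{\phi(Y_{ij}-\varepsilon g_{ij})}{\bar\phi_j(Y_{ij})}-1.$$

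Under the *reference law* $\mathbb Q$, the $Y_{ij}$ are independent with densities $\bar\phi_j$ and are sampled as before. Given the labels, the likelihood ratio against $\mathbb Q$ is $\mathcal L=\prod_{ij\text{ observed}}(1+\psi_{ij})$. Let $\tilde{\mathcal L}$ correspond to an independent copy of the labels, and put $\Pi=\mathbb E_{\mathbb Q}[\mathcal L\tilde{\mathcal L}]$. This is a function of the two sets of labels.

**Lemma 7.** *For a fixed balanced group there is $c_0\in(0,1]$ such that $\mathbb E\,\Pi^2\le2$ whenever $\bar\gamma\le c_0$.*

**Lemma 8.** *Fix a $\Gamma$-design, and let $\mathbb P_h$ be the law of the data under prior $h$. Suppose $\bar\gamma\le c$, and let $\beta$ be the maximum of $\gamma^a\gamma'^b$ over exponents outside $\Gamma$. Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C(k\beta+\bar\gamma^2).$$

### 4.1 THE FINER BOUND

**Theorem 9.** *Let $\bar\gamma\le1$.*

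*(i) If $\delta>\delta_\Gamma$ and $k\gamma^a\gamma'^b\ge C$ for all $(a,b)\in\Gamma$, then a polynomial-time test attains $\mathfrak R\le\alpha$.*

*(ii) If $\delta<\delta_\Gamma$ and $k\gamma^a\gamma'^b\le c$ for all exponents $(a,b)\notin\Gamma$, then $\mathfrak R\ge1-\alpha$.*

The parameters enter as follows.

- $\gamma,\gamma'$: these decide which moments are visible. Let $\gamma=k^{-\xi}$ and $\gamma'=k^{-\xi'}$ with $\xi,\xi'\in(0,1)$, and suppose no exponent lies on the line $a\xi+b\xi'=1$. Then the detection boundary as $k\to\infty$ is exactly $\delta_\Gamma$, for the triangle $\Gamma=\{a\xi+b\xi'<1\}$.
- $\kappa$: this decides how much can hide behind the visible moments. Uneven loadings on a shared factor can imitate factors that differ.
- $\sigma,B$: these affect only the constants.

For large discrepancies, the boundary depends only on the product of the sample sizes.

**Corollary 10.** *Let $\delta>\delta_2$, fix $\xi>0$, and suppose $\bar\gamma\le k^{-\xi}$. Then $\mathfrak R\le\alpha$ if $NN'\ge Cnpk$, and $\mathfrak R\ge1-\alpha$ if $NN'\le c\,npk$.*

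## 5 PROOFS AND REMARKS

**Proof of Proposition 2.**

The measures $\chi_{1,1}\in\mathcal P_0$ and $\chi_{1,0}+\chi_{0,1}\in\mathcal P_1$ agree on all pure powers $x^a$ and $y^b$ of positive degree. In particular $\delta_1=1$.

Put $\lambda=\kappa^2$ and $\vartheta=\lambda-1$. Suppose $\mu_0\in\mathcal P_0$ and $\mu_1\in\mathcal P_t$ agree on $\Gamma^*$. Integrate the polynomials $xy-x-y$ and $xy-\frac{1+\lambda}2(x+y)$, bounding each below under $\mu_0$ and above under $\mu_1$. This gives
$$-1\le(1-t)(\vartheta^2-1)-2t,\qquad-\tfrac{1+\lambda^2}2\le-(1-t)\lambda-t(1+\lambda).$$
Hence $t\le\pi\vartheta^2$, where $\pi=1/\max\{2,1+\vartheta^2\}$. For $t=\pi\vartheta^2$, the measures
$$\mu_0=\pi\chi_{1,\lambda}+\pi\chi_{\lambda,1}+(1-2\pi)\chi_{1,1},\qquad\mu_1=\pi\chi_{\lambda,\lambda}+(1-\pi-t)\chi_{1,1}+t\chi_{1,0}+t\chi_{0,1}$$
agree on all of $\Gamma_2$. So $\delta_2=\delta_{\Gamma^*}=\pi\vartheta^2$.

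For (3), let $T_\ell$ be the Chebyshev polynomial, $z=2/\vartheta$ and $\tau=T_\ell(1+z)$. With $\varrho=\frac{\kappa-1}{\kappa+1}$ we have $\tau=\frac12(\varrho^{-\ell}+\varrho^\ell)$. It suffices to show $\frac1{2\tau}\le\delta_\ell\le\frac{18}\tau$.

Lagrange interpolation at the $\ell+1$ Chebyshev extremal points of $I$ gives a signed measure $\nu$ on $I$ with $\int f\,d\nu=f(0)$ whenever $\deg f\le\ell$. Its weights alternate in sign, so its total variation is $\tau$. Add the images of $\nu$ under $x\mapsto(1,x)$ and $x\mapsto(x,1)$, and subtract its image under $x\mapsto(x,x)$. The resulting signed measure $\zeta$ on $I^2$ satisfies
$$\int f\,d\zeta=f(1,0)+f(0,1)-f(0,0)\qquad(\deg f\le\ell).$$
It has mass one and total variation at most $3\tau$, so its positive part has mass $A\le(3\tau+1)/2\le2\tau$. The measures $\zeta_+/A\in\mathcal P_0$ and $(\zeta_-+\chi_{1,0}+\chi_{0,1})/A\in\mathcal P_{1/A}$ agree on $\Gamma_\ell$. This proves the lower bound.

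For the upper bound, let $f(x,y)=T_\ell\big((\lambda+1-x-y)/\vartheta\big)$. Then $f(0,0)=\tau$, $|f|\le1$ on $I^2$, and $f\le\tau':=T_\ell(1+z/2)$ on the two segments. Integrating $f-\tau$ against measures $\mu_0\in\mathcal P_0$ and $\mu_1\in\mathcal P_t$ that agree on $\Gamma_\ell$ gives
$$t(\tau-2\tau'+1)\le2.$$
Write $T_\ell(1+z)=\sum_jd_jz^j$. All $d_j\ge0$, with $d_0=1$, $d_1=\ell^2$ and $d_2=\ell^2(\ell^2-1)/6\ge\ell^4/8$. Therefore
$$\tau-2\tau'+1=\sum_{j\ge2}d_jz^j(1-2^{1-j})\ge\tfrac12(\tau-1-\ell^2z)\ge\tfrac12\big(\tau-1-\sqrt{8\tau}\big).$$
For $\tau\ge18$ this is at least $\tau/9$, so $t\le18/\tau$. For $\tau<18$ that bound is trivial. □

**Proof of Lemma 4.**

Let $d=2\max_\Gamma(a+b)$, and define $\tilde q\ge q/d$ by $1-(1-\tilde q)^d=q$. The observed set has the law of a union of $d$ independent sets sampled at rate $\tilde q$, a device also used in [4]. Draw their indicator matrices $W_1,\dots,W_d$ from the conditional law given the union. Put
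$$X=\sqrt{k/(np)}\;Y,\qquad\hat X_t=\tilde q^{-1}W_t\circ X,$$
and define $X',\hat X'_t$ likewise. Given $X$ and $X'$, the matrices $\hat X_t,\hat X'_t$ are independent and have independent entries. Each $\hat X_t$ has mean $X$ and matrix of entrywise variances $S=(\tilde q^{-1}-1)X\circ X$. Define
$$\hat m_{ab}=\frac1k\operatorname{tr}\Big(\prod_{t=1}^a\hat X_{2t-1}\hat X_{2t}^T\prod_{t=1}^b\hat X'_{2t-1}\hat X_{2t}'^T\Big)-\sigma^2\mathbf 1\{a+b=1\}.$$

By Markov's inequality, with probability at least $1-\eta/2$,
$$\|Z\|_{op}\le C(\sqrt n+\sqrt p),\qquad\sum Z_{ij}^4\le Cnp,\qquad\big|\|Y\|^2-\|M\|^2-\sigma^2np\big|\le C\sqrt{np},$$
and the same holds for the second matrix. Condition on such noise. Then $\|X\|_{op}\le C$, $\|X\|\le C\sqrt k$ and $\|S\|\le C/\gamma$, with the analogous primed bounds.

*Bias.* For $a+b=1$ the bias is $O((np)^{-1/2})$. Let $j=a+b\ge2$. The signal part of $X$ has Schatten $2j$-norm at most $\kappa k^{1/(2j)}$. The noise part $E$ satisfies $\|E\|^2\le Ck$ and $\|E\|_{op}^2\le Ck/\min(n,p)$, so its Schatten $2j$-norm is at most
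$$\big(\|E\|^2\|E\|_{op}^{2j-2}\big)^{1/(2j)}\le Ck^{1/(2j)}\big(k/\min(n,p)\big)^{1/4}.$$
Hölder's inequality for traces bounds the bias by $C(k/\min(n,p))^{1/4}$. In both cases it is at most $\eta/2$ by (2).

*Variance.* Split each factor in the trace into its mean and its centered part, and expand. Terms with different sets of centered factors are uncorrelated. A term with $e\ge1$ centered factors has the form $\operatorname{tr}(N_1F_1\cdots N_eF_e)$, where each $N_t$ is centered and each $F_t$ is a possibly empty product of means. If $S_t$ is the variance matrix of $N_t$, the second moment of this term is exactly
$$\operatorname{tr}\big(S_1(F_1\circ F_1)\cdots S_e(F_e\circ F_e)\big).\tag{5}$$
Since $F\circ F$ is a submatrix of $F\otimes F$, we have $\|F\circ F\|_{op}\le\|F\|_{op}^2$. For $e\ge2$, (5) is therefore at most $C\prod_t\|S_t\|\le C\gamma^{-2a}\gamma'^{-2b}$. For $e=1$ the product $F_1$ is nonempty, and (5) is at most $\|S_1\|\,\|F_1\|_{op}\|F_1\|\le C\sqrt k\,\gamma^{-a}\gamma'^{-b}$. Thus
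$$\operatorname{Var}\hat m_{ab}\le C\big[(k\gamma^a\gamma'^b)^{-2}+(k\gamma^a\gamma'^b)^{-1}\big].$$
Chebyshev's inequality and a union bound over $\Gamma$ finish the proof. □

**Proof of Lemma 5.**

Let $\mathcal C\subset\mathbb R^\Gamma$ be the convex hull of the vectors $(x^ay^b)_{(a,b)\in\Gamma}$ with $(x,y)\in J^2$. Its closure is the set of moment vectors of $\mathcal P_0$. Its interior is nonempty, because no nonzero polynomial vanishes on $J^2$.

Take a measure in $\mathcal P_{\delta_\Gamma}$ whose moment vector lies in the closure of $\mathcal C$. Mix it with a small weight of a measure in $\mathcal P_0$ whose moment vector is interior. The mixture lies in some $\mathcal P_t$ with $t>\delta$, and its moment vector is interior to $\mathcal C$. Both properties survive a close enough approximation by a finitely supported measure with rational weights and nonzero coordinates in $J$.

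The new moment vector is rational and lies in $\mathcal C$. A nonempty rational polyhedron contains a rational point, so this vector is a convex combination of generators of $\mathcal C$ with rational weights. Clearing the denominators of the weights gives the two lists. □

**Proof of Lemma 6.**

Let $A$ and $A'$ index the columns of $V$ and $V'$ that are not identically zero. Each set has size $k$, and $U$ has at most $2k$ columns. By (4), the rows of $V_A$ have a diagonal covariance $\Sigma_A$, with entries in a fixed compact subset of the interior of $I$. The same holds for $V'_{A'}$.

The rows of $U$, of $V_A\Sigma_A^{-1/2}$ and of its primed version are isotropic. They are sub-Gaussian with bounded constant, since they consist of independent, centered, bounded blocks. We use the following form of [15, Theorem 4.6.1]. If $G$ has $n_0\ge k$ independent rows of this kind and at most $2k$ columns, then
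$$\|n_0^{-1}G^TG-\mathrm{Id}\|_{op}\le C\sqrt{k/n_0}$$
with probability at least $1-2e^{-k}$. By (2), all three deviations are at most any prescribed $\eta_0$.

On this event $M=k^{-1/2}U_AV_A^T$ has rank $k$ and column space $\theta(U_A)$. The ordered nonzero eigenvalues of $K$ are within factors $(1\pm\eta_0)^2$ of those of $\Sigma_A$, so they lie in $I$ for small $\eta_0$. The same holds for $M'$.

If $A=A'$, then $\Delta=0$. Under prior 1 we have $|A\cap A'|=k-mr's$ and
$$\operatorname{tr}(PP')\le\frac{\|n^{-1}U_A^TU_{A'}\|^2}{(1-\eta_0)^2}\le\frac{\big(\sqrt{k-mr's}+\eta_0\sqrt k\big)^2}{(1-\eta_0)^2}.$$
This gives $\Delta\ge r'/r-\eta$ for small $\eta_0$ and large $k$.

Finally, each $M_{ij}$ is distributed as a weighted sum of independent signs, with variance at most $\kappa^2$. Hence $\mathbb EM_{ij}^4\le3\kappa^4$ and $\mathbb EM_{ij}^8\le105\kappa^8$. Balance makes the entries pairwise independent. By Chebyshev's inequality, $\sum M_{ij}^4>4\kappa^4np$ has probability at most $105/(np)$, and likewise for $M'$. □

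**Proof of Lemma 7.**

We record three properties of $\psi_{ij}$, which the next proof also uses.

(a) For fixed labels, $\mathbb E_{\mathbb Q}\psi_{ij}=0$.

(b) For fixed $Y_{ij}$, averaging $\psi_{ij}$ over either one of its two labels gives zero. This follows from balance.

(c) As a function of $\varepsilon\in[-1,1]$, $\psi_{ij}$ vanishes at zero and has derivative $g_{ij}Y_{ij}/\sigma^2$ there. Each derivative of fixed order is bounded by $Ce^{C|Y_{ij}|}$. Every fixed moment of this bound under $\mathbb Q$ is bounded uniformly in $\varepsilon$.

Property (c) holds because $g_{ij}$ is bounded and centered, and $1+\psi_{ij}$ is the ratio of $\exp\big((\varepsilon g_{ij}Y_{ij}-\varepsilon^2g_{ij}^2/2)/\sigma^2\big)$ to its average over the labels.

Put $R_{ij}=\mathbb E_{\mathbb Q}[\psi_{ij}\tilde\psi_{ij}]$. By (a), $R_{ij}\ge-1$ and
$$0\le\Pi=\prod_{ij}(1+q_jR_{ij})\le\exp\Big(\sum_{ij}q_jR_{ij}\Big).$$
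By (c), $|R_{ij}|\le C/k$.

Call the pair of labels that a row or column receives in the two copies its *type*. There are boundedly many types. Within the first matrix, $R_{ij}$ is a function $R(\mathsf a,\mathsf b)$ of the row type and column type, and by (b) it has mean zero in each argument. Let $D_{\mathsf a}$ be the centered count of rows of type $\mathsf a$, divided by $\sqrt n$. Define $D_{\mathsf b}$ for columns, dividing by $\sqrt p$. The first matrix contributes
$$q\sum_{ij}R_{ij}=\gamma k\sum_{\mathsf a,\mathsf b}R(\mathsf a,\mathsf b)D_{\mathsf a}D_{\mathsf b},$$
and the second contributes a similar term. Hence $\Pi^2\le\exp(Cc_0\sum D^2)$, with the sum over boundedly many counts.

Hoeffding's inequality gives $\mathbb Ee^{D^2}\le3$ for each count. By Hölder's and Jensen's inequalities, $\mathbb E\Pi^2\le3^{Cc_0}\le2$ for small $c_0$. □

**Proof of Lemma 8.**

*Step 1: reduction to one group.* Let $\mathbb Q_h$ be the law of the data generated by a single copy of group $h$. Pass from prior 0 to prior 1 by replacing one group at a time. At each replacement, the other groups are independent of this group, the noise and the sampling. Adding their contribution to the observed entries is therefore a Markov kernel, which cannot increase total variation. So
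$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le k\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1).\tag{6}$$

*Step 2: expansion over graphs.* The two groups have the same reference law $\mathbb Q$. View a set $H$ of entries as a bipartite graph without isolated vertices. Suppose it has $e_1$ edges in the first matrix and $e_2$ in the second, and put $e=e_1+e_2$. Let $\Psi_h^H$ be the average of $\prod_{ij\in H}\psi_{ij}$ over the labels of group $h$.

The density $d\mathbb Q_h/d\mathbb Q$ is the sum of $\Psi_h^H$ over fully observed $H$. By (a), terms with different $H$ are orthogonal. Writing $\|\cdot\|_2$ for the $L^2(\mathbb Q)$ norm, we get
$$4\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)^2\le\sum_{H\ne\emptyset}q^{e_1}q'^{e_2}\|\Psi_0^H-\Psi_1^H\|_2^2.\tag{7}$$
By (b), $\Psi_h^H=0$ if $H$ has a vertex of degree one. So only graphs of minimum degree at least two remain, and these have $e\ge4$. Call $H$ *small* if $(\lfloor e_1/2\rfloor,\lfloor e_2/2\rfloor)\in\Gamma$, and *large* otherwise.

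*Step 3: large graphs.* Take $c_0$ as in Lemma 7 for both groups, assume $\bar\gamma\le c_0$, and put $q_0=c_0k/\sqrt{np}\le1$. Applying that lemma at sampling rate $q_0$ gives
$$\sum_Hq_0^{e}\|\Psi_h^H\|_2^2=\mathbb E\,\Pi\le\sqrt2.$$
If $H$ is large, then $e_1\ge2a$ and $e_2\ge2b$ for one of the finitely many minimal exponents $(a,b)$ outside $\Gamma$. Hence
$$q^{e_1}q'^{e_2}=q_0^e(\gamma/c_0)^{e_1}(\gamma'/c_0)^{e_2}\le C\beta^2q_0^e.$$
Large graphs therefore contribute at most $C\beta^2$ to (7).

*Step 4: small graphs.* These have boundedly many shapes, where a shape records which vertices are rows and which are columns of each matrix. Let $f\ge0$ be the number of edges minus the number of vertices. There are at most $e/2$ row vertices and at most $e/2$ column vertices, and $n,p\ge k$. So a shape has at most $(np)^{e/2}k^{-f}$ copies, and it contributes at most
$$\bar\gamma^{4}\,k^{e-f}\,\|\Psi_0^H-\Psi_1^H\|_2^2$$
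to (7). We claim that
$$\|\Psi_0^H-\Psi_1^H\|_2\le C\varepsilon^{\,e+\max(2-f,\,0)}.\tag{8}$$
Since $\varepsilon^2=1/k$, the claim bounds the total contribution of small graphs by $C\bar\gamma^4k^{-2}$.

By (c) and Taylor's theorem,
$$\Psi_h^H=\varepsilon^e\sigma^{-2e}\,t_h(H)\prod_{ij\in H}Y_{ij}+O(\varepsilon^{e+1})\quad\text{in }L^2(\mathbb Q),\qquad t_h(H)=\mathbb E\prod_{ij\in H}g_{ij}.$$
This proves (8) for $f\ge2$.

Let $f\le1$. We show that $t_0(H)=t_1(H)$. If some vertex has odd degree, both vanish because its label is symmetric. Otherwise all degrees are two, except possibly one degree equal to four. Then $H$ is a union of cycles that are disjoint, except that two may share one vertex.

Consider one of these cycles, passing through $a$ columns of the first matrix and $b$ of the second. Average its product of inner products over all labels but one. Let $\Sigma,\Sigma'$ be the covariances of $v,v'$. Depending on the remaining vertex, the result is
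$$u^T\Sigma^a\Sigma'^bu,\qquad v^T\Sigma^{a-1}\Sigma'^bv\qquad\text{or}\qquad v'^T\Sigma^a\Sigma'^{b-1}v'.$$
By (4), each equals the constant $s\sum_{\Lambda_h}x^ay^b$. So $t_h(H)$ is the product of these constants over the cycles, even when two cycles share a vertex. Each such $(a,b)$ lies in $\Gamma$ because $H$ is small. The design property gives $t_0(H)=t_1(H)$, which proves (8) for $f=1$.

If $f=0$, then $H$ is a union of even cycles and $e$ is even. Changing the sign of every row label shows that $\Psi_h^H$ is an even function of $\varepsilon$. Its term of order $e+1$ therefore vanishes, and one more order of Taylor's theorem proves (8).

Thus $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le C(\beta+\bar\gamma^2/k)$, and (6) gives the lemma. □

**Proof of Theorem 9.**

(i) The moment vectors of $\mathcal P_0$ and of $\bigcup_{t\ge\delta}\mathcal P_t$ form two compact convex subsets of $\mathbb R^\Gamma$. They are disjoint because $\delta>\delta_\Gamma$, so a hyperplane separates them with a positive margin. The test reports the side on which $(\hat m_{ab})$ falls. By (1) and Lemma 4 with small $\eta$, its risk is at most $\alpha$.

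(ii) Take the design of Lemma 5, and apply Lemma 6 with $\eta\le\min(\alpha/4,\,r'/r-\delta)$. Each prior then satisfies its hypothesis with probability at least $1-\alpha/4$. Hence
$$\mathfrak R\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-\alpha/2.$$
Choose $a$ with $(a,0),(0,a)\notin\Gamma$. The assumption gives $\bar\gamma\le(c/k)^{1/a}$ and $k\beta\le c$. For small $c$, Lemma 8 makes the total variation at most $\alpha/2$. □

**Proof of Theorem 1 and Corollary 10.**

The two conditions in Theorem 1 read $k\gamma^\ell\ge C^\ell$ and $k\gamma^\ell\le c^\ell$. For the first, apply Theorem 9(i) with $\Gamma_\ell$, after discarding entries at random if $\gamma>1$. For the second, apply Theorem 9(ii) with $\Gamma_{\ell-1}$.

For the corollary, note that $k\gamma\gamma'=NN'/(npk)$. The upper bound is Theorem 9(i) with $\Gamma^*$. For the lower bound, take $\Gamma=\{(a,0),(0,a):1\le a\le\lceil2/\xi\rceil\}$. The first paragraph of the proof of Proposition 2 shows $\delta_\Gamma=1$. Every exponent outside $\Gamma$ has $k\gamma^a\gamma'^b\le\max(k\gamma\gamma',1/k)$, so Theorem 9(ii) applies. □

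**Proof of Proposition 3.**

Use the plain prior, and let $\mathcal E$ be the event of Lemma 6 with $\eta=1/2$. On $\mathcal E$ we have $P\preceq\frac2nUU^T$. Let $\hat P$ project onto $\hat\theta$, and let $U_1,\dots,U_k$ be the columns of $U$. Then
$$\mathbb E[\operatorname{tr}(\hat PP)\mid\mathcal E]\le\frac4n\sum_{t=1}^k\mathbb E\,U_t^T\hat PU_t.$$

Fix $t$, and condition on all other groups and on any randomness of the estimator. Then $\hat P$ is a function of data generated by one plain group. Using $\|\hat P\|=\sqrt k$, the Cauchy–Schwarz inequality and Lemma 7,
$$\mathbb E\,U_t^T\hat PU_t=\mathbb E_{\mathbb Q}\big\langle\hat P,\ \mathbb E_{\text{labels}}[U_tU_t^T\mathcal L]\big\rangle\le\sqrt k\,\big(\mathbb E\langle U_t,\tilde U_t\rangle^2\Pi\big)^{1/2}\le\sqrt k\,(3n^2\cdot2)^{1/4}.$$
So $\mathbb E[\operatorname{tr}(\hat PP)\mid\mathcal E]\le7k\sqrt{k/n}$. The claim follows from $\rho^2=2k-2\operatorname{tr}(\hat PP)$. □

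### 5.1 REMARKS

The same tools give the sharp order for the Schatten norm problem of [6] in our noisy model.

**Remark 11.** *Fix $\ell\ge2$ and a sufficiently small $\eta>0$. Estimating $k^{-1}\operatorname{tr}K^\ell$ within $\eta$, with probability at least $3/4$ for every $M\in\mathbb M$, takes order $\sqrt{np}\,k^{1-1/\ell}$ entries.*

*Proof.* The statistic $\hat m_{\ell0}$ of Lemma 4 gives the upper bound. For the lower bound, use Prouhet's partition of $\{0,\dots,2^\ell-1\}$ by the parity of the binary digit sum. The polynomial $\prod_{i<\ell}(1-z^{2^i})$ has a zero of order exactly $\ell$ at $1$. So the two classes have equal power sums below degree $\ell$ and different ones at degree $\ell$.

Map both classes into $J$ by one nonconstant rational affine map, and list the points $(x,x)$. This is a $\Gamma_{\ell-1}$-design with $r'=0$. By the eigenvalue bound in the proof of Lemma 6, $k^{-1}\operatorname{tr}K^\ell$ lies near two different constants under the two priors. By Lemma 8, the two laws of the data are close in total variation when $k\gamma^\ell\le c$. □

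## 6 CONCLUSION AND DISCUSSION

We determined how many entries are needed to detect negative transfer between two matrices. The order is $\sqrt{np}\,k^{1-1/\ell}$, where $\ell$ is the lowest degree at which joint spectral moments separate shared from unshared factors. The shared-factor assumption can therefore be checked well before the factor can be estimated.

The study has several limitations. The threshold values $\delta=\delta_\ell$ are not settled, and the rank must exceed a constant. We do not track how the constants depend on $\kappa$ and $\delta$, so the results do not cover parameters that vary with $k$. The test is given the rank, the noise level and the range of the singular values. Finally, the upper bound also holds for $\sigma=0$, but the lower bound uses the noise to hide a single group. Whether exact observations allow a smaller exponent remains open.

## References

[1] J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

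[2] M. Z. Alaya and O. Klopp. Collective matrix completion. *JMLR*, 20, 2019.

[3] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 2018.

[4] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58, 2011.

[5] S. Gunasekar, M. Yamada, D. Yin, and Y. Chang. Consistent collective matrix completion under joint low rank structure. In *AISTATS*, 2015.

[6] A. Khetan and S. Oh. Spectrum estimation from a few entries. *JMLR*, 20, 2019.

[7] A. Klami, G. Bouchard, and A. Tripathi. Group-sparse embeddings in collective matrix factorization. In *ICLR*, 2014.

[8] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

[9] C. Lan, J. Wang, and J. Huan. Towards a theoretical understanding of negative transfer in collective matrix factorization. In *UAI*, 2016.

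[10] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[11] Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

[12] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

[14] A. P. Singh and G. J. Gordon. Relational learning via collective matrix factorization. In *SIGKDD*, 2008.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

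[17] Y. Yang and C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
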